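# A SHORT PROOF OF LOCAL ASYMPTOTIC NORMALITY FOR TRUNCATED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that of $n$ iid observations only those in a set $D$ are recorded, where $P_0(D)\to0$ and $nP_0(D)\to\infty$. Under a first-order expansion of the densities on $D$, and moment conditions on its linear term and remainder, Falk (1998) proved local asymptotic normality of the resulting point process and identified the central sequence. We give a short, self-contained proof of this theorem in its full generality. A Taylor expansion of one bounded function of a real variable yields the joint characteristic function of the log-likelihood ratio and its linear part in the limit. The quadratic expansion and the normal limit are both read off from it. The argument uses no maximal estimate, no law of large numbers and no separate central limit theorem.

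*AMS subject classifications.* Primary 62F05, 62F12; secondary 60G55.

*Key words and phrases.* Truncated empirical point process, log-likelihood ratio, local asymptotic normality, central sequence, characteristic function.

## 0. Introduction

Consider iid random elements $X_1,\dots,X_n$ of a measurable space $(S,\mathscr D)$, distributed like $X$. A parametric model is imposed only on a set $D=D_n\in\mathscr D$:

$$
P_X(\cdot\cap D)=P_\vartheta(\cdot\cap D),\qquad \vartheta\in\Theta\subset\mathbb R^d, \tag{M}
$$

where $0\in\Theta$ and the probability measures $P_\vartheta$ have densities $f_\vartheta$ on $D$ with respect to a $\sigma$-finite measure. List the observations in $D$, in order of appearance, as $Y_1,\dots,Y_{\tau(n)}$. The data are the truncated empirical process

$$
N_n^D:=\sum_{j=1}^n\varepsilon_{X_j}(\cdot\cap D)=\sum_{j=1}^{\tau(n)}\varepsilon_{Y_j},
$$

where $\varepsilon_x$ is the unit mass at $x$. The space of finite point measures carries the $\sigma$-field generated by the maps $\nu\mapsto\nu(B)$, $B\in\mathscr D$. The law $\mathscr L_\vartheta(N_n^D)$ depends on $P_X$ only through its restriction to $D$, so we may take $P_X=P_\vartheta$.

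Throughout, $p:=P_0(D)$, $m:=np$, and $Y$ has the distribution $P_0(\cdot\cap D)/p$. Expectations refer to $\vartheta=0$.

We begin with the likelihood ratio. The formula is standard [Reiss (1993), Example 3.1.2], but we write it as a product of $n$ iid factors and include the proof.

**LEMMA 0.1.** *Let $0<p<1$, and let $f_\vartheta=(1+u)f_0$ on $D$ for a measurable real function $u$. Outside $D$, define $u$ to be the constant $-pEu(Y)/(1-p)$. Then $u(X)\ge-1$ almost surely, $Eu(X)=0$ and*

$$
\frac{d\mathscr L_\vartheta(N_n^D)}{d\mathscr L_0(N_n^D)}(N_n^D)=\prod_{j=1}^n\bigl(1+u(X_j)\bigr).
$$

*Moreover, under $\vartheta=0$ and given $\tau(n)=l$, the elements $Y_1,\dots,Y_l$ are independent copies of $Y$.*

PROOF. Outside $D$ we have $1+u=(1-P_\vartheta(D))/(1-p)$. Hence $dQ:=(1+u)\,dP_0$ is a probability measure that agrees with $P_\vartheta$ on $D$, and $N_n^D$ has the law $\mathscr L_\vartheta(N_n^D)$ under $Q^n$. The product above is $dQ^n/dP_0^n$. Since $u$ is constant outside $D$, this product is a measurable function of $N_n^D$, so it is also the likelihood ratio of $N_n^D$. For the last assertion, condition on the set of indices $j$ with $X_j\in D$. □

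A sequence of alternatives $\vartheta_n$ gives the log-likelihood ratios

$$
L_n:=\log\bigl\{d\mathscr L_{\vartheta_n}(N_n^D)/d\mathscr L_0(N_n^D)\bigr\}(N_n^D)\in[-\infty,\infty).
$$

Local asymptotic normality (LAN) with central sequence $Z_n$ means here that

$$
L_n=Z_n-\sigma^2/2+o_{P_0}(1),\qquad Z_n\to_{\mathscr D_0}N(0,\sigma^2), \tag{L}
$$

where $\to_{\mathscr D_0}$ is convergence in distribution under $\vartheta=0$.

For exceedances in generalized Pareto models, Falk (1995a) found that the count $\tau(n)$ provides the central sequence. Theorem 1.1 of Falk (1998) explains this for general sample spaces and families. Its proof splits $L_n$ into a binomial part and a part conditional on $\tau(n)$, and expands the two separately. This takes three maximal estimates, a law of large numbers and two central limit theorems, one of them for a random number of summands. The same decomposition is the starting point in Aulbach and Falk (2011). Related LAN results for thinned and truncated models are due to Falk and Liese (1998) and Marohn (1999). We cite these two papers from memory, and we claim no priority for the slightly weaker hypotheses used below.

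One can also reach (L) through a triangular array version of Le Cam's second lemma; see Le Cam and Yang (1990), or van der Vaart (1998), Theorem 7.2, for a fixed model. This moves the work into that lemma. Its usual proof passes to square roots of densities, shows that the largest summand is negligible, expands the logarithm along the sample, applies a law of large numbers to the squares, and then calls on the central limit theorem.

We replace these steps by one computation. The characteristic function of the pair

$$
\Bigl(L_n-\sum_{j\le n}u(X_j),\ \sum_{j\le n}u(X_j)\Bigr)
$$

is the $n$th power of $EF(u(X))$ for an explicit function $F$. The logarithm occurs in $F$ only in a purely imaginary exponent. Thus $F$ is bounded, and neither large values of $u$ nor values near $-1$ need separate estimates. The only limit theorem we cite is Lévy's continuity theorem: pointwise convergence of characteristic functions on $\mathbb R^2$ to a characteristic function implies weak convergence to the corresponding law.

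The ingredients are classical. The transform $E(1+u(X))^{ia}$ is a Hellinger transform at an imaginary argument [Le Cam (1986), Strasser (1985)]. Liese and Lorz (1999) use Hellinger integrals and the infinite divisibility of the log-likelihood ratio to study contiguity and LAN of Poisson processes. The remainder bound $\min(x^2,|x|^3)$ comes from the textbook proof of Lindeberg's theorem [Billingsley (1995), Sections 26 and 27]. Our contribution is to combine these devices into a short proof of Falk's theorem.

Section 1 contains the theorem and its proof. Section 2 gives two examples and is not needed for the proof.

## 1. Main result

Assume (M), and assume that at $\vartheta=\vartheta_n$

$$
f_\vartheta=f_0\bigl(1+\langle\vartheta,g\rangle+\|\vartheta\|^2h_\vartheta\bigr)\qquad\text{on }D. \tag{1}
$$

Here $g=(g_1,\dots,g_d)$ satisfies $E\|g(Y)\|^2<\infty$ and $Eg_k(Y)\neq0$ for each $k$. All functions may depend on $n$, and all limits are taken as $n\to\infty$. Put

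$$
\gamma_k:=\frac{g_k}{Eg_k(Y)}=\frac{P_0(D)\,g_k}{\int_Dg_k\,dP_0},
$$

so that $E\gamma_k(Y)=1$. The alternatives have the components

$$
\vartheta_{nk}=\frac{\xi_{nk}}{m^{1/2}Eg_k(Y)}=\frac{\xi_{nk}P_0^{1/2}(D)}{n^{1/2}\int_Dg_k\,dP_0},\qquad \xi_{nk}\to\xi_k\in\mathbb R. \tag{2}
$$

The remaining conditions are

$$
p\to0,\qquad m\to\infty, \tag{3}
$$

$$
\operatorname{Var}\gamma_k(Y)\to c_k\in[0,\infty),\qquad 1\le k\le d, \tag{4}
$$

$$
\operatorname{Cov}\bigl(\gamma_k(Y),\gamma_l(Y)\bigr)\to0,\qquad k\ne l, \tag{5}
$$

$$
m^{-1}E\gamma_k^4(Y)\to0\qquad\text{for }k\in I:=\{k:c_k>0\}, \tag{6}
$$

$$
n\|\vartheta_n\|^4\int_Dh_{\vartheta_n}^2\,dP_0\to0. \tag{7}
$$

**THEOREM 1.1** [Falk (1998)]. *Assume (M) and (1)–(7), and put*

$$
Z_n:=\Bigl(\sum_{k=1}^d\xi_k\Bigr)\frac{\tau(n)-m}{m^{1/2}}+\frac1{m^{1/2}}\sum_{j=1}^{\tau(n)}\sum_{k\in I}\xi_k\bigl(\gamma_k(Y_j)-1\bigr),
$$

$$
\sigma^2:=\Bigl(\sum_{k=1}^d\xi_k\Bigr)^2+\sum_{k=1}^d\xi_k^2c_k.
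$$

*Then (L) holds. In particular, under $\vartheta=0$,*

$$
L_n=Z_n-\sigma^2/2+o_{P_0}(1)\to_{\mathscr D_0}N(-\sigma^2/2,\sigma^2).
$$

*The $Y_j$ are independent of their number $\tau(n)$ in the sense of Lemma 0.1.*

The case $\sigma=0$ is included, with a point mass as the limit.

**REMARK 1.2.** This is the full statement of Falk (1998). Conditions (4)–(6) are his conditions with the same numbers, written in terms of $Y$. Condition (2) covers both his alternatives, $\xi_{nk}=\xi_k$, and the asymptotically equivalent ones that he admits. For the remainder he assumes

$$
\sup_n\int_Dh_{\vartheta_n}^4\,dP_0<\infty\quad\text{and}\quad np^{1/2}\|\vartheta_n\|^4\to0,
$$

or else that $h_{\vartheta_n}$ is uniformly bounded and $np\|\vartheta_n\|^4\to0$. In the first case $\int_Dh_{\vartheta_n}^2\,dP_0=O(p^{1/2})$ by the Cauchy–Schwarz inequality. In the second case this integral is $O(p)$. Either way (7) holds.

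**PROOF OF THEOREM 1.1.** Define on $D$

$$
s:=\sum_{k=1}^d\xi_k+\sum_{k\in I}\xi_k(\gamma_k-1),
$$

$$
r:=\sum_{k\notin I}\xi_k(\gamma_k-1)+\sum_{k=1}^d(\xi_{nk}-\xi_k)\gamma_k+m^{1/2}\|\vartheta_n\|^2h_{\vartheta_n}.
$$

By (1) and (2), Lemma 0.1 applies with $u=m^{-1/2}(s+r)$ on $D$. The hypotheses give the following.

*Fact 1.* $\quad Es^2(Y)\to\sigma^2,\qquad Es^4(Y)=o(m),\qquad Er^2(Y)\to0.$

The first relation follows from (4) and (5), and the second from (6) and $m\to\infty$. The three terms of $r(Y)$ tend to zero in quadratic mean by (4), by (2) and (4), and by (7), respectively.

Write $u(X)=U=V+W$, where $V:=m^{-1/2}s(X)$ if $X\in D$ and $V:=0$ otherwise.

*Fact 2.* $\quad nEV^2\to\sigma^2,\qquad nE|V|^3\to0,\qquad nEW^2\to0.$

Indeed, $nEV^2=Es^2(Y)$, and $(nE|V|^3)^2\le Es^2(Y)\,Es^4(Y)/m$ by the Cauchy–Schwarz inequality. Splitting according to whether $X\in D$, and using $p\to0$, we get

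$$
nEW^2=Er^2(Y)+\frac p{1-p}\bigl(Es(Y)+Er(Y)\bigr)^2\to0.
$$

Let $U_j,V_j,W_j$ be the copies formed from $X_j$, and put $S_n:=\sum_{j\le n}U_j$. Since $nEV=m^{1/2}\sum_k\xi_k$, we have $Z_n=\sum_{j\le n}(V_j-EV)$. As $EU=0$, it follows that

$$
E(S_n-Z_n)^2=n\operatorname{Var}W\to0. \tag{8}
$$

Fact 2, the triangle inequality in $L^2$ and the bound $|U|\le2\max(|V|,|W|)$ also give

$$
nEU^2\to\sigma^2,\qquad nE\min(U^2,|U|^3)\le8nE|V|^3+4nEW^2\to0. \tag{9}
$$

Now fix $a,b\in\mathbb R$, put $\kappa:=(ia+b^2)/2$, and define

$$
F(x):=\exp\bigl\{ia\bigl(\log(1+x)-x\bigr)+ibx\bigr\}\quad\text{for }x>-1,\qquad F(-1):=0.
$$

There is a constant $C=C(a,b)$ such that

$$
\bigl|F(x)-1-ibx+\kappa x^2\bigr|\le C\min(x^2,|x|^3),\qquad x\ge-1.
$$

For $|x|\le1/2$ this is Taylor's formula, and for $|x|>1/2$ it follows from $|F|\le1$. By (9) and $EU=0$, therefore, $EF(U)=1-\kappa\sigma^2/n+o(1/n)$. Lemma 0.1 says that $L_n=\sum_{j\le n}\log(1+U_j)$, and so

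$$
E\Bigl(e^{ia(L_n-S_n)+ibS_n};\,L_n>-\infty\Bigr)=\bigl(EF(U)\bigr)^n\to\exp\Bigl(-\frac{ia\sigma^2}2-\frac{b^2\sigma^2}2\Bigr). \tag{10}
$$

Taking $a=b=0$ shows that $P_0\{L_n>-\infty\}\to1$. Hence Lévy's continuity theorem applies to (10), and gives

$$
L_n-S_n\to-\sigma^2/2\ \text{ in probability},\qquad S_n\to_{\mathscr D_0}N(0,\sigma^2).
$$

By (8) we may replace $S_n$ by $Z_n$. □

**REMARK 1.3.** The second term of $Z_n$ vanishes if $\sum_k\xi_k^2c_k=0$. Conversely, suppose that it is $o_{P_0}(1)$. Then the first term converges in law to $N(0,\sigma^2)$. Its second moment is $(1-p)(\sum_k\xi_k)^2$, so Fatou's lemma forces $\sum_k\xi_k^2c_k=0$. Thus, under (1)–(7), the central sequence reduces to the term in $\tau(n)$ for every direction $\xi$ precisely when all $c_k$ are zero.

**REMARK 1.4.** After Fact 1, the form of $s$ was used only to write out $Z_n$. Suppose that (3) holds and that $f_{\vartheta_n}=f_0(1+m^{-1/2}(s+r))$ on $D$, for any functions $s,r$ satisfying Fact 1 with some finite $\sigma^2$. The same proof then gives (L) with

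$$
Z_n=m^{-1/2}\Bigl(\sum_{j=1}^{\tau(n)}s(Y_j)-mEs(Y)\Bigr).
$$

## 2. Examples

The first example illustrates condition (7), and the second illustrates Remark 1.4.

**EXAMPLE 2.1** (Pareto shape parameter). Fix $\beta>0$. Let $P_\vartheta$ have the distribution function $1-x^{-(\beta+\vartheta)}$, $x\ge1$, and let $D=[t_n,\infty)$ satisfy (3). With $\ell:=\log(1/p)$ we have $\beta\log Y=\ell+T$, where $T$ is standard exponential. For $g(x)=1/\beta-\log x$ this gives $\gamma(Y)=1+(T-1)/\ell$, so (4) holds with $c=0$.

The alternatives are $\vartheta_n=-\beta\eta$ with $\eta:=\xi/(m^{1/2}\ell)$. Writing $z:=\eta(\ell+T)$, the remainder in (1) is

$$
\vartheta_n^2h_{\vartheta_n}(Y)=(1-\eta)(e^z-1-z)-\eta z.
$$

For large $n$ we have $|z|\le|\xi|m^{-1/2}(1+T)$. Since $|e^z-1-z|\le z^2e^{|z|}$, the remainder has second moment $O(m^{-2})$. The left side of (7) is therefore $O(1/m)$, and

$$
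L_n=\xi\,\frac{\tau(n)-m}{m^{1/2}}-\frac{\xi^2}2+o_{P_0}(1),
$$

as in Falk (1995a). Only (3) was needed. For $\xi\neq0$, the condition $np^{1/2}\vartheta_n^4\to0$ of Remark 1.2 would require in addition that $np^{3/2}\ell^4\to\infty$.

**EXAMPLE 2.2** (Regression). Let $X=(A,B)\in\mathbb R^2$. Suppose that $A$ has a fixed density, continuous and positive at $0$, and that $B$ given $A$ is $N(\vartheta_1+\vartheta_2A,1)$. Take $D=[-a_n,a_n]\times\mathbb R$, where $a_n\to0$ and $na_n\to\infty$. Up to an affine change of coordinates this is Example 2.4 of Falk (1998). Theorem 1.1 does not apply to it, because $Eg(Y)=0$.

Choose $\vartheta_n=m^{-1/2}(\xi_1,\xi_2/a_n)$ and put $\delta:=m^{-1/2}(\xi_1+\xi_2A/a_n)$. The density ratio on $D$ is $\exp(\delta B-\delta^2/2)$. With $s:=m^{1/2}\delta B$, we have on $D$

$$
E(r^2\mid A)=m\bigl(e^{\delta^2}-1-\delta^2\bigr)=O(1/m)
$$

uniformly. Furthermore $Es(Y)=0$, $Es^4(Y)=O(1)$ and $Es^2(Y)\to\xi_1^2+\xi_2^2/3$. Remark 1.4 gives (L) with $\sigma^2=\xi_1^2+\xi_2^2/3$ and $Z_n=m^{-1/2}\sum_{j\le\tau(n)}s(Y_j)$. Expansions of this kind for regression models were obtained by Falk and Marohn (1993).
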